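# Worst-Case Fluctuations of First Passage Times for Counts and Currents in Finite Classical and Quantum Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a first passage time (FPT) can fluctuate in a finite irreducible Markov process, classical or quantum, when a few constants of the dynamics are prescribed. The observable is a weighted count of jumps with positive mean rate. We prove three results. (i) If the steps are ±1, as for counting observables and unit currents, the stationary FPT to level $k$ is dominated in convex order by a sum of $k$ independent copies of an explicit random variable. This variable depends on three constants and cannot be improved in terms of them. (ii) The resulting two-sided exponential bound extends to arbitrary weights and initial states, with corrections independent of the threshold. (iii) For counting observables we find the optimal exponent in terms of a spectral gap and three time scales. The quantum version of (iii) requires the symmetrised generator to have a gap. For the classical dynamical activity, (iii) at least doubles the exponent of Bakewell-Smith, Girotti, Guţă and Garrahan with the same prefactor, and it needs no absolute spectral gap.

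## 1 Introduction and Summary of Results

A molecular motor, a photon source or a stochastic clock is often judged by the time it needs to complete a given number of steps. If $K(t)$ records the steps, this is the first passage time $T(k)$ of $K$ to level $k$. Thermodynamic uncertainty relations [2] bound its fluctuations from below [3, 4]. Error bars require bounds from above that hold at finite $k$.

Such bounds were obtained by Bakewell-Smith, Girotti, Guţă and Garrahan [1]. For the dynamical activity (the total number of jumps) of a classical chain, their Theorem 3 reads

$$
\mathbb P_\nu\Big(\pm\Big(\frac{T(k)}k-\tau\Big)\ge\gamma\Big)\le C(\nu)\exp\Big(-k\,\frac{\varepsilon_{\rm abs}\gamma^2}{4b^2}\,h\Big(\frac{5c\gamma}{2b^2}\Big)\Big),\tag{1}
$$

where $h(x)=(1+x/2+\sqrt{1+x})^{-1}$. Here $\tau$ and $2b^2$ are the first two stationary moments of the holding time, and $c$ is the longest mean holding time. The constant $\varepsilon_{\rm abs}$ is the absolute spectral gap of the jump chain [1, Eq. (13)], which vanishes whenever that chain is periodic.

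They prove analogues for total quantum counts, assuming either irreducibility of the jump channel or rank-one jump operators. When only some jumps are counted, their exponential bound covers only sufficiently large right deviations. They leave open both the remaining deviations and the case of currents.

The closest other work concerns observables at fixed time. Concentration inequalities are known for classical fluxes [5], quantum outputs [6, 7], currents of diffusions [8] and time averages [9, 10, 11]. For counts, such inequalities yield FPT bounds through $\{T(k)\le t\}=\{K(t)\ge k\}$. Their explicit forms rest on a spectral gap or another functional inequality. Averages of independent FPT samples are treated in [12], and FPTs of currents are studied by martingale methods in [13]. We know of no earlier identification of the worst-case process for the problem of [1].

All our results assume finite irreducible dynamics and a positive mean rate $1/\tau$ for $K$.

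(i) Suppose that $K$ has steps ±1 and that the states at successive passage times are stationary. Then for all $k$ and all convex $\psi$,
$$\mathbb E\,\psi(T(k))\le\mathbb E\,\psi(\xi_1+\dots+\xi_k)$$
(Theorem 3). The $\xi_j$ are independent, with an explicit law depending on $\tau$ and on two constants $B,\kappa$ obtained from a Poisson equation. The right side is the exact supremum over processes with these constants. For counting observables, $\xi_j$ is either zero or exponential, and both tails of $T(k)/k$ at $t$ are at most $\exp(-k(\sqrt t-\sqrt\tau)^2/B)$.

(ii) The exponent in (i) remains valid for any weights in $[-1,1]$ and any initial state, with corrections that do not depend on the threshold (Theorem 5).

(iii) We extend $b$, $c$ and the gap to every classical counting observable, and find the optimal exponent in terms of them (Theorem 6). Our gap is always positive. For the activity, the exponent is at least twice that of (1), and its slope at infinity is $1/c$ instead of $\varepsilon_{\rm abs}/(5c)$.

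(iv) Results (i) and (ii) hold for quantum jump processes with no further hypothesis (Theorem 8). Result (iii) holds if the symmetrised generator has a gap (Theorem 9).

Several ingredients are borrowed. Convex comparison with an extremal law goes back to Hoeffding [14]; see [15] for jump martingales. Comparing a single lifetime with an exponential through its mean residual life is classical in reliability theory [16]. The Poisson equation was used for concentration in [17]. For (iii) we use the two-state reduction of León and Perron [18], developed in [9, 19, 20], and a variant of Berger's power inequality for the numerical radius [21].

The main step in (i) is a comparison function that is *affine* in the solution of the Poisson equation. This is why the classical proof also works for operators.

Section 2 treats classical processes and Section 3 quantum ones, each with examples. Section 4 concludes. The proofs are in the Appendices.

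## 2 Optimal Bounds for FPTs in Classical Markov Processes

### 2.1 Preliminaries and Notation

Let $X$ be a continuous-time chain on a finite set $E$, with rates $w_{xy}$, escape rates $R_x$ and generator $\mathbf L=\mathbf W-\mathbf R$. We write $\nu(f)$ for the mean of $f$ under $\nu$, and $1$ for the constant function. If $K_{xy}(t)$ counts the jumps $x\to y$ up to time $t$, put
$$K(t)=\sum_{x\ne y}a_{xy}K_{xy}(t),\qquad T(k)=\inf\{t:K(t)\ge k\}.$$
After rescaling we may assume $|a_{xy}|\le1$. We call $K$ *unit-step* if all weights lie in $\{-1,0,1\}$, and a *counting observable* if they lie in $\{0,1\}$. Let $\mathbf W_\pm$ have entries $\max(\pm a_{xy},0)\,w_{xy}$.

**Hypothesis 1.** $\mathbf L$ is irreducible with invariant law $\hat\pi$, and $1/\tau:=\hat\pi\big((\mathbf W_+-\mathbf W_-)1\big)>0$.

Under this hypothesis the Poisson equation
$$\mathbf Lg=\tau(\mathbf W_+-\mathbf W_-)1-1\tag{2}$$
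has a solution, unique up to an additive constant. We take the smallest solution satisfying
$$\mathbf W_+g\ge\tau\mathbf W_+1,\tag{3}$$
and define
$$B=\max g,\qquad\kappa=\max\mathbf W_-g.\tag{4}$$
For counting observables $\kappa=0$.

These constants involve only mean values. Indeed, (2) gives
$$g(x)-g(y)=\tau\lim_{t\to\infty}\big(\mathbb E_yK(t)-\mathbb E_xK(t)\big).$$
Thus $B-\tau$ is the largest mean delay of any start relative to a start just after a forward step. In particular $B\le\tau+\max g-\min g$.

For unit-step $K$, let $\varphi$ be an invariant law of the chain $(X_{T(k)})_{k\ge0}$. For counting observables $\varphi=\tau\hat\pi\mathbf W_+$, as in [1].

**Lemma 1.** *Under Hypothesis 1, every $T(k)$ is integrable, $g\ge0$ and $B\ge\tau$. If $K$ is unit-step, then $\mathbb E_\varphi T(k)=k\tau$ and*
$$B\ge\beta:=\max_\nu\mathbb E_\nu T(1).$$
*In that case $B=\beta$ if all forward steps lead to the same state.*

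We next define the extremal variable. Set
$$p=\frac\tau B,\qquad\lambda_-=\frac\kappa B,\qquad\lambda_+=\frac{1+\tau\lambda_-}B.$$
Let $Z$ be the compound Poisson process, started at $0$, that jumps by $-1$ at rate $\lambda_-$ and by $n\ge1$ at rate $\lambda_+p(1-p)^{n-1}$. Its drift is $1/\tau$. Let $\eta=\inf\{t:Z_t\ge1\}$ and, using an independent coin, put
$$\xi=\begin{cases}\eta&\text{with probability }p,\\0&\text{with probability }1-p.\end{cases}$$
If $\kappa=0$, then $\eta$ is exponential with mean $B$. Finally, for $t>0$ define
$$I(t)=\sup_{y>-p}\{tU(y)-\log(1+y)\},\qquad U(y)=\frac{y(1-\kappa y)}{\tau+By}.\tag{5}$$

**Lemma 2.** *The variable $\xi$ has mean $\tau$, variance $2B\tau+(2\kappa-1)\tau^2$ and Cramér rate function $I$. Moreover,*
$$I(t)\ge\frac{(t-\tau)^2}{\big(\sqrt{t(B+\kappa\tau)}+\sqrt{\tau(B+\kappa t)}\big)^2}.\tag{6}$$

For $\kappa=0$ the right side of (6) is $(\sqrt t-\sqrt\tau)^2/B$. Both lemmas are proved in Appendix A.

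### 2.2 Results on Classical Markov Processes

#### 2.2.1 Convex Order Bound for Counting Observables and Unit Currents

**Theorem 3 (Worst-Case FPT).** *Assume Hypothesis 1, let $K$ be unit-step, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. For every $k\in\mathbb N$ and every convex $\psi:\mathbb R\to\mathbb R$,*
$$\mathbb E_\varphi\,\psi(T(k))\le\mathbb E\,\psi(\xi_1+\dots+\xi_k).\tag{7}$$

*Conversely, let $0<\tau\le B$ and $\kappa\ge0$. There is a sequence of chains on at most six states, with unit-step observables having exactly these constants, along which the left side of (7) converges to the right side for all $k$ and $\psi$. The rate functions of $T(k)/k$ along this sequence converge to $I$ on $(0,\infty)$. If $\kappa=0$, the observable can be taken to be the activity.*

The proof is in Appendix B. Choosing $\psi$ exponential or quadratic, and using Chernoff's inequality and Lemma 2, gives the following.

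**Corollary 4.** *Assume Hypothesis 1 and let $K$ be unit-step. For every $k\in\mathbb N$,*
$$\mathbb P_\varphi(T(k)\ge kt)\le e^{-kI(t)}\quad(t\ge\tau),\qquad\mathbb P_\varphi(T(k)\le kt)\le e^{-kI(t)}\quad(0<t\le\tau),$$
$$\frac{\operatorname{var}_\varphi T(k)}k\le2B\tau+(2\kappa-1)\tau^2.$$
*Neither the exponent nor the variance bound can be improved in terms of $\tau,B,\kappa$.*

For counting observables,
$$\mathbb Ee^{u\xi}=\frac{1-(B-\tau)u}{1-Bu},$$
whereas the tail bound of [1, Theorem 5] uses $1/(1-\beta u)$ and applies only for $t>\beta$. If $B=\beta$, our exponent is therefore at least as large at every $t$. If $B>\beta$, the older exponent remains larger far in the right tail.

#### 2.2.2 Concentration Bound for Arbitrary Weights and Initial States

The next result covers, after rescaling, currents such as heat and entropy flow.

**Theorem 5 (Fluctuations of FPTs for General Currents).** *Assume Hypothesis 1, with arbitrary weights in $[-1,1]$. For every initial law $\nu$ and every real $k>0$,*
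$$\mathbb P_\nu\big(T(k)\ge(k+1)t\big)\le\frac B\tau\,e^{-(k+1)I(t)}\qquad(t\ge\tau),$$
$$\mathbb P_\nu\big(T(k)\le kt-B\big)\le e^{-kI(t)}\qquad(0<t\le\tau).$$

The proof is in Appendix C.

#### 2.2.3 Optimal Spectral Gap Bound for Counting Observables

We now return to the constants of (1). Let $K$ be a counting observable, and let $\Re$ denote the self-adjoint part of an operator on $L^2(\hat\pi)$. Put
$$\mathbf A=-\Re(\mathbf L-\mathbf W_+),\qquad\mathbf P_s=\mathbf A^{-1/2}\,\Re(\mathbf W_+)\,\mathbf A^{-1/2}.$$
We show in Appendix D that $\mathbf A$ is positive definite, and that the largest eigenvalue of $\mathbf P_s$ is $1$ and is simple. With $\lambda_2$ the second largest eigenvalue, define
$$\varepsilon=\min(1,1-\lambda_2)>0,\qquad b^2=\tau\langle1,\mathbf A^{-1}1\rangle_{\hat\pi},\qquad c=\|\mathbf A^{-1}\|.\tag{8}$$
Then $\tau^2\le b^2\le c\tau$. In what follows, $c$ may be replaced by any larger number.

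For the activity, $\mathbf A=\mathbf R$, so $b$ and $c$ are the constants in (1). In this case $\mathbf P_s$ is similar to $(\mathbf P+\mathbf P^\dagger)/2$, where $\mathbf P=\mathbf R^{-1}\mathbf W$ is the jump matrix and the adjoint is taken in $L^2(\varphi)$. Hence $\varepsilon\ge\varepsilon_{\rm abs}$.

Let $v=b^2-\tau^2$ and
$$\hat P=\begin{pmatrix}1&0\\0&1-\varepsilon\end{pmatrix},\qquad D_\pm=\begin{pmatrix}\tau&\sqrt v\\\sqrt v&m_\pm\end{pmatrix},\qquad m_+=c-\frac v{c-\tau},\quad m_-=\frac v\tau,$$
with $m_+=c$ if $v=0$. Both $D_\pm$ have spectrum in $[0,c]$. Moreover, $c$ is an eigenvalue of $D_+$ and $0$ is an eigenvalue of $D_-$.

For $u<1/c$, let $\hat r(u)$ be the spectral radius of $(1-uD_\pm)^{-1}\hat P$, where $\pm$ is the sign of $u$. It is the larger root $r$ of
$$\big(r(1-u\tau)-1\big)\big(r(1-um_\pm)-1+\varepsilon\big)=r^2u^2v.$$
Set $\hat I(t)=\sup_{u<1/c}\{ut-\log\hat r(u)\}$.

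**Theorem 6 (Optimal Spectral Gap Bound).** *Assume Hypothesis 1, let $K$ be a counting observable, and let $C(\nu)\in[1,\infty]$ be the least constant with $\nu\le C(\nu)\varphi$. For every $k\in\mathbb N$ and $\gamma>0$,*
$$\mathbb P_\nu\big(\pm(T(k)-k\tau)\ge n\gamma\big)\le C(\nu)\,e^{-n\hat I(\tau\pm\gamma)}\tag{9}$$
*with $n=k+1$. For the activity, (9) holds with $n=k$.*

*Conversely, let $\tau^2<b^2<c\tau$, $0<\varepsilon\le1$ and $t>0$. Consider the reversible chains whose activity has constants $\tau,b,\varepsilon$ and whose mean holding times are at most $c$. The infimum over these chains of the rate function of $T(k)/k$ at $t$ is $\hat I(t)$. If $\varepsilon<1$, this remains true when we also require $\varepsilon_{\rm abs}=\varepsilon$.*

**Corollary 7.** *For every $\gamma>0$,*
$$\hat I(\tau+\gamma)\ge\frac{\varepsilon\gamma^2}{2b^2}\,h\Big(\frac{c\gamma}{b^2}\Big),\qquad\hat I(\tau-\gamma)\ge\frac{\varepsilon\gamma^2}{4b^2},\qquad\lim_{t\to\infty}\frac{\hat I(t)}t=\frac1c.$$

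The proofs are in Appendix D. The function $h$ is decreasing and $h(0)=1/2$. For the activity, (9) therefore has the same prefactor as (1) and at least twice its exponent, for every chain, every $k$ and every $\gamma$.

### 2.3 Examples: Classical Bounds

**Bipartite dynamics.** Birth–death chains and single spin-flip models have periodic jump chains. Hence $\varepsilon_{\rm abs}=0$ and (1) gives no information, while Theorems 3 and 6 give positive exponents. For the activity of $N$ independent spins flipping at unit rate, $g\equiv\tau=1/N$ and (7) is an equality.

**Biased walk on a ring.** Take $N\ge3$ sites and hopping rates $w_+>w_-$, and let $K$ be the net number of forward hops. Then $g\equiv\tau=1/(w_+-w_-)$, so $p=1$ and $\lambda_\pm=w_\pm$. Thus (7) is an equality for every $N$. In comparison, the exponent of the fixed-time bound in [5] vanishes like the gap of the ring, which is of order $N^{-2}$.

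## 3 Optimal Bounds for FPTs of Quantum Jump Processes

### 3.1 Preliminaries and Notation

On $M_d(\mathbb C)$, $d\ge2$, consider the generator
$$\mathcal L=\mathcal L_0+\sum_i\mathcal J_i,\qquad\mathcal J_i(x)=L_i^*xL_i,\qquad\mathcal L_0(x)=\mathrm i[H,x]-\tfrac12\sum_i\{L_i^*L_i,x\},$$
with finitely many channels. Let $N_i(t)$ count the clicks in channel $i$. For weights $a_i\in[-1,1]$, put
$$K(t)=\sum_ia_iN_i(t),\qquad\mathcal J_\pm=\sum_i\max(\pm a_i,0)\,\mathcal J_i.$$
We write $\rho(x)=\operatorname{tr}(\rho x)$.

**Hypothesis 2.** $\mathcal L$ has a unique stationary state $\hat\sigma$, this state is strictly positive, and $1/\tau:=\hat\sigma\big((\mathcal J_+-\mathcal J_-)1\big)>0$.

Let $g$ be the smallest self-adjoint matrix satisfying
$$\mathcal Lg=\tau(\mathcal J_+-\mathcal J_-)1-1,\qquad\mathcal J_+g\ge\tau\mathcal J_+1.\tag{10}$$
Let $B$ and $\kappa$ be the largest eigenvalues of $g$ and $\mathcal J_-g$. For unit-step $K$, let $\varphi$ be a fixed point of the map that sends the initial state to the mean state at time $T(1)$. For counting observables $\varphi=\tau\mathcal J_{+*}(\hat\sigma)$.

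For the spectral gap bound we take $\Re$ with respect to the KMS inner product $\langle x,y\rangle=\operatorname{tr}(\hat\sigma^{1/2}x^*\hat\sigma^{1/2}y)$.

**Hypothesis 3.** The kernel of $\Re\mathcal L$ consists of the multiples of $1$.

### 3.2 Results on Quantum Markov Processes

**Theorem 8 (Worst-Case Quantum FPT).** *Assume Hypothesis 2. The bounds of Theorem 5 hold for all weights in $[-1,1]$ and every initial state. If $K$ is unit-step, then (7) and the bounds of Corollary 4 hold.*

**Theorem 9 (Quantum Spectral Gap Bound).** *Assume Hypotheses 2 and 3, and let $K$ be a counting observable. Define $\varepsilon,b,c$ by (8), with $\mathcal L,\mathcal J_+$ in place of $\mathbf L,\mathbf W_+$. Then (9) holds for every initial state $\nu$, with $n=k+1$.*

The Appendices treat the classical and quantum cases together. A classical chain embeds through $H=0$ and $L_{xy}=\sqrt{w_{xy}}\,|y\rangle\langle x|$. This embedding preserves the constants of our extremal examples, so the quantum exponents are also optimal.

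Theorem 8 needs neither the irreducible jump channel of [1, Theorem 11] nor the rank-one jumps of [1, Theorem 13]. Those theorems use different constants, and we claim no pointwise comparison where they apply.

### 3.3 Examples: Quantum Bounds

Let $H=\frac\Omega2(|0\rangle\langle1|+|1\rangle\langle0|)$ with $\Omega>0$. Write $n_1=|1\rangle\langle1|$ and $Y=\mathrm i(|0\rangle\langle1|-|1\rangle\langle0|)$. A detector of efficiency $\theta\in(0,1)$ splits a jump operator $L$ into a counted part $\sqrt\theta L$ and an uncounted part $\sqrt{1-\theta}\,L$. In this situation the finite-$k$ exponential bounds of [1] cover only $T(k)/k>\beta$.

**Two-level emitter.** For $L=\sqrt\Gamma|0\rangle\langle1|$ we have
$$\mathcal Ln_1=-\Gamma n_1+\tfrac\Omega2Y,\qquad\mathcal LY=-\tfrac\Gamma2Y+\Omega(1-2n_1).$$
Solving (10) gives
$$\tau=\frac{\Gamma^2+2\Omega^2}{\theta\Gamma\Omega^2},\qquad g=\tau-\frac\Gamma{\Omega^2}n_1-\frac Y\Omega,\qquad B=\tau+\frac2{\Gamma+\sqrt{\Gamma^2+4\Omega^2}}.$$
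Hence $B\le(1+\theta/2)\tau$. For every driving strength, both stationary tails of $T(k)/(k\tau)$ at $s$ are at most $\exp\big(-k(\sqrt s-1)^2/(1+\theta/2)\big)$.

**Monitored Rabi oscillation.** For $L=\sqrt\Gamma\,n_1$, the operator $\Re\mathcal L$ is pure dephasing and annihilates $n_1$. Bounds based on its gap therefore give no information. Theorem 8 still applies, with
$$\tau=\frac2{\theta\Gamma},\qquad g=\tau+\frac\Gamma{\Omega^2}(1-n_1)-\frac Y\Omega,\qquad B=\tau+\frac{\Gamma+\sqrt{\Gamma^2+4\Omega^2}}{2\Omega^2}.$$

## 4 Conclusions

Among unit-step observables with given $\tau$, $B$ and $\kappa$, the stationary FPT fluctuates most when long pauses alternate with instantaneous geometric bursts. This limit is approached by classical chains, and quantum coherence cannot exceed it. The same exponent controls currents with general weights and positive mean. For counting observables described by the constants of [1], the worst case is instead a chain with two holding times.

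We have not treated currents with zero mean, or exit problems with two thresholds. For general weights, the exponent may also improve if their individual sizes are taken into account.

## Appendix A: Common Notation and Proofs of Lemmas 1 and 2

We use the notation of Section 3 for both settings. In the classical case $i=(x,y)$, $\mathcal J_i=w_{xy}|x\rangle\langle y|$ and $\mathcal L_0=-\mathbf R$, and inequalities between functions are pointwise. In both cases $\mathcal J_i$ and $e^{t\mathcal L_0}$ preserve positivity. Put $\bar g=g-\tau1$, so that $\mathcal J_+\bar g\ge0$.

Let $\varrho_t$ be the state conditioned on the path of $K$ up to time $t$. Before normalisation, it evolves between steps by the semigroup of $\mathcal L_0+\sum_{a_i=0}\mathcal J_i$. At a step of size $a$ it is composed with $\sum_{a_i=a}\mathcal J_i$. The normalising factor is the probability density of the path.

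This Dyson representation has three standard consequences.

- The pair $(\varrho_t,K(t))$ is a strong Markov process with bounded jump rate.
- If $T$ is a finite stopping time and $V$ is a bounded functional of the path up to $T$, then $\mathbb E_\rho[V\varrho_T(x)]$ is affine in $\rho$.
- Let $F(t,n)$ be observable-valued and $C^1$ in $t$, with $F$ and $\partial_tF$ growing at most exponentially. Then $\varrho_t(F(t,K(t)))-\int_0^t\varrho_s(\mathcal GF(s,K(s)))\,ds$ is a martingale, where
$$\mathcal GF(t,n)=\partial_tF(t,n)+\mathcal LF(t,n)+\sum_i\mathcal J_i\big(F(t,n+a_i)-F(t,n)\big).$$

### A.1 Proof of Lemma 1

By irreducibility, the kernel of $\mathcal L$ consists of the constants, and its range consists of the observables with zero stationary mean. So the Poisson equation is solvable. The inequality in (10) holds after adding a large constant. It fails after subtracting a large one, since $\mathcal J_+1\ne0$. Thus $g$ is well defined. From $\tau\mathcal J_+1\le\mathcal J_+g\le B\mathcal J_+1$ we get $B\ge\tau$.

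The function $F(t,n)=(t-\tau n)1+g$ satisfies $\mathcal GF=0$. Optional stopping gives
$$\mathbb E_\rho[T(k)\wedge t]\le\tau(k+1)+2\|g\|,$$
so $T(k)$ is integrable. As the jump rate is bounded, the number of steps up to $T(k)$ is integrable too. By dominated convergence, *we may stop at $T(k)$ whenever $\|F(t,n)\|\le C(1+t+|n|)$.*

Now let $K$ be unit-step. The affine map $\rho\mapsto\mathbb E_\rho\varrho_{T(1)}$ on the compact convex set of states has a fixed point, so $\varphi$ exists. Stopping gives
$$\mathbb E_\rho T(k)=k\tau+\rho(g)-\mathbb E_\rho\,\varrho_{T(k)}(g),$$
and hence $\mathbb E_\varphi T(k)=k\tau$. The step at time $T(k)$ is forward and $\mathcal J_+\bar g\ge0$. Therefore
$$\varrho_{T(k)}(\bar g)\ge0\quad\text{almost surely, for }k\ge1.\tag{11}$$
It follows that
$$\rho(g)=\mathbb E_\rho\big[T(1)+\varrho_{T(1)}(\bar g)\big]\ge\mathbb E_\rho T(1).$$
Thus $g\ge0$ and $B\ge\beta$. If all forward steps lead to the same state, the minimality of $g$ gives $\mathcal J_+\bar g=0$, and so $B=\beta$.

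For general weights, split $\mathcal J_i$ into $|a_i|\mathcal J_i$ with weight $\operatorname{sign}a_i$ and $(1-|a_i|)\mathcal J_i$ with weight $0$. This gives a unit-step observable with the same $\mathcal L$, $\mathcal J_\pm$ and $g$. Hence $g\ge0$ in this case too. ∎

### A.2 Proof of Lemma 2

Let $y>-p$ and $r=1+y$. By lack of memory, $Z_\eta$ has the geometric law of a forward jump and is independent of $\eta$. In particular $\mathbb Er^{-Z_\eta}=p/(p+y)$. Also
$$\frac1t\log\mathbb Er^{-Z_t}=-\frac{\lambda_+y}{p+y}+\lambda_-y=-U(y).$$
So $e^{U(y)t}r^{-Z_t}$ is a positive martingale of mean one. Under the law $\tilde{\mathbb P}$ that it defines, $Z$ is compound Poisson with drift $rU'(y)$. Changing measure at time $\eta$ gives
$$\mathbb Ee^{U(y)\eta}=(1+y/p)\,\tilde{\mathbb P}(\eta<\infty).$$
Hence
$$\mathbb Ee^{U(y)\xi}\le1+y,\qquad\text{with equality if }U'(y)>0.\tag{12}$$
Inverting $U$ near $0$ gives $\mathbb Ee^{u\xi}=1+\tau u+(B\tau+\kappa\tau^2)u^2+O(u^3)$. This yields the mean and the variance.

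By (12), $I$ is at most the Cramér function. The quantity $(1+y)U'(y)$ tends to $+\infty$ as $y\downarrow-p$, and to $0$ or $-\infty$ as $y\to\infty$. So it equals $1/t$ at some $y$, and (12) is an equality near this $y$. Then $U(y)$ is an interior critical point of the strictly concave function $u\mapsto ut-\log\mathbb Ee^{u\xi}$. Thus $I(t)$ equals the Cramér function.

For (6), use $\log(1+y)\le y$. Put $z=\tau+By>0$, $\alpha_1=t(B+\kappa\tau)$ and $\alpha_2=\tau(B+\kappa t)$. Then
$$tU(y)-y=\frac{\alpha_1+\alpha_2-\alpha_2z/\tau-\alpha_1\tau/z}{B^2}.$$
The maximum over $z$ is $(\sqrt{\alpha_1}-\sqrt{\alpha_2})^2/B^2$. Since $\alpha_1-\alpha_2=B(t-\tau)$, this is the right side of (6). ∎

## Appendix B: Proof of Theorem 3 and Its Quantum Version

Let $\mathcal C$ be the class of convex $C^1$ functions with bounded derivative. The two variables in (7) have equal means, so it suffices to compare the expectations of $(t-a)_+$ for all $a$ [16, Section 3.A]. These functions are uniform limits of elements of $\mathcal C$. We may therefore assume $\psi\in\mathcal C$.

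Define
$$\mathsf S\psi(t)=\mathbb E\psi(t+\xi),\qquad\chi=\frac{\mathsf S\psi-\psi}\tau.$$
The operator $\mathsf S$ preserves $\mathcal C$. The function $\chi$ is bounded and $C^1$. It is nondecreasing because $\psi'$ is nondecreasing and $\xi\ge0$.

### B.1 An identity for the extremal variable

Put $\mathsf H\psi(t)=\mathbb E\psi(t+\eta)$. Since $\mathsf S=1-p+p\mathsf H$, we have $\mathsf H\psi=\psi+B\chi$.

If the first jump of $Z$ is forward, it occurs at time $\eta$. If it is backward, two levels remain. By lack of memory, climbing them takes a time distributed as the sum of independent copies of $\eta$ and $\xi$. Hence
$$\mathsf H\psi(t)=\int_0^\infty e^{-(\lambda_++\lambda_-)s}\big(\lambda_+\psi+\lambda_-\mathsf S\mathsf H\psi\big)(t+s)\,ds.\tag{13}$$
Differentiating,
$$(\mathsf H\psi)'=\lambda_+(\mathsf H\psi-\psi)-\lambda_-(\mathsf S-1)\mathsf H\psi=(\lambda_+B-\lambda_-\tau)\chi-\lambda_-B(\mathsf S\chi-\chi).$$
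As $\lambda_+B-\lambda_-\tau=1$ and $\lambda_-B=\kappa$, this reads
$$\psi'+B\chi'+\kappa(\mathsf S\chi-\chi)=\chi.\tag{14}$$

### B.2 Passage over one level

We claim that for every state $\rho$ and every $s\ge0$,
$$\mathbb E_\rho\Big[\psi(s+T(1))+\varrho_{T(1)}(\bar g)\,\chi(s+T(1))\Big]\le\mathsf S\psi(s)+\rho(\bar g)\,\chi(s).\tag{15}$$

For $m\ge0$ put $\psi_m=\mathsf S^m\psi$ and $\chi_m=\mathsf S^m\chi$. Also put $\chi_{-1}=\chi$ and $\psi_{-1}=\psi-\tau\chi$. For all $m\ge0$ we then have
$$\psi_m-\psi_{m-1}=\tau\chi_{m-1},\qquad\delta_m:=\chi_m-\chi_{m-1}\ge0,\qquad\chi_m'\ge0.$$
For integers $n\le1$ define
$$F(t,n)=\psi_{-n}(s+t)\,1+\chi_{-n}(s+t)\,g.$$
If $n=-m\le0$, then
$$F(t,n+1)-F(t,n)=-\tau\chi_m1-\delta_m\bar g,$$
$$F(t,n-1)-F(t,n)=\tau\chi_m1+\delta_{m+1}g,$$
$$\mathcal LF(t,n)=\chi_m\big(\tau\mathcal J_+1-\tau\mathcal J_-1-1\big).$$
The terms $\tau\chi_m\mathcal J_\pm1$ cancel in $\mathcal GF$, leaving
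$$\mathcal GF=(\psi_m'-\chi_m)1+\chi_m'g-\delta_m\mathcal J_+\bar g+\delta_{m+1}\mathcal J_-g.$$
Applied to $\psi_m$, identity (14) gives $\psi_m'-\chi_m=-B\chi_m'-\kappa\delta_{m+1}$. Therefore
$$\mathcal GF=-\chi_m'\,(B1-g)-\delta_m\,\mathcal J_+\bar g-\delta_{m+1}\,(\kappa1-\mathcal J_-g)\le0.$$
Since $\psi$ is Lipschitz, $\|F(t,n)\|\le C(1+t+|n|)$, and we may stop at $T(1)$. Finally,
$$F(t,1)=\psi(s+t)1+\chi(s+t)\bar g,\qquad F(0,0)=\mathsf S\psi(s)1+\chi(s)\bar g.$$
This proves (15).

### B.3 Removing the boundary terms by stationarity

Let $V_k=\mathbb E_\varphi[\varrho_{T(k)}(\bar g)\,\chi(T(k))]$ for $k\ge0$. The strong Markov property at $T(k)$ and (15) give
$$\mathbb E_\varphi\psi(T(k+1))+V_{k+1}\le\mathbb E_\varphi\mathsf S\psi(T(k))+V_k.$$
By (11) and the monotonicity of $\chi$,
$$V_{k+1}\ge\mathbb E_\varphi\big[\varrho_{T(k+1)}(\bar g)\,\chi(T(k+1)-T(1))\big]=V_k.$$
To obtain the equality, condition at $T(1)$. The conditional expectation is affine in $\varrho_{T(1)}$, whose mean is $\varphi$.

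Hence $\mathbb E_\varphi\psi(T(k+1))\le\mathbb E_\varphi\mathsf S\psi(T(k))$ for all $\psi\in\mathcal C$. Iterating gives $\mathbb E_\varphi\psi(T(k))\le\mathsf S^k\psi(0)$, which is (7).

### B.4 Optimality

Fix $0<\delta<\tau$, and put $q_1=(\tau-\delta)/(B-\delta)$ and $q_0=1-q_1$. On $E=\{0,1\}\times\mathbb Z_3$ allow the following jumps, where $i\in\{0,1\}$:

- $(0,j)\to(i,j+1)$ at rate $q_i/\delta$, with weight $+1$;
- $(1,j)\to(i,j+1)$ at rate $q_i\lambda_+$, with weight $+1$;
- $(1,j)\to(1,j-1)$ at rate $\lambda_-$, with weight $-1$.

If $B=\tau$, omit the states $(0,j)$. If $\kappa=0$, this observable is the activity.

The function $g(0,j)=\delta$, $g(1,j)=B$ solves (2) and satisfies (3) with equality. Averaging (2) under $\hat\pi$ shows that the mean rate is $1/\tau$. So the constants are exactly $\tau,B,\kappa$. Under $\mathbb P_\varphi$ the increments of $T(k)$ are independent and identically distributed, since each forward step redraws the first coordinate from $q$.

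For $u<0$, let $\ell_i=\mathbb E_{(i,j)}e^{uT(1)}$. Then $\ell_0=1/(1-u\delta)$, and conditioning on the first jump gives
$$(\lambda_++\lambda_--u)\ell_1=\lambda_++\lambda_-\ell_1(q_0\ell_0+q_1\ell_1).$$
As $\delta\to0$, every limit point $\ell\in[0,1]$ of $\ell_1$ satisfies
$$(\lambda_++\lambda_--u)\ell=\lambda_++\lambda_-\ell(1-p+p\ell).$$
The right side minus the left is convex in $\ell$, positive at $0$ and negative at $1$. So there is exactly one root in $[0,1]$. By the first-jump decomposition used for (13), this root is $\mathbb Ee^{u\eta}$. Hence $T(k)$ converges in law to $\xi_1+\dots+\xi_k$.

The means agree, so we may subtract a supporting line from $\psi$ and assume $\psi\ge0$. Fatou's lemma and (7) then give convergence of the expectations.

In particular, the concave functions $u\mapsto ut-\log\mathbb E_\varphi e^{uT(1)}$ converge pointwise. By Appendix A.2 the limit has a unique interior maximiser, so the maxima converge to $I(t)$. By Cramér's theorem [23], these maxima are the rate functions at $t$. ∎

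## Appendix C: Proof of Theorem 5 and Its Quantum Version

Let $y>-p$, $r=1+y$ and $u=U(y)$, and assume $uy\ge0$. Put
$$f=\tau1+yg=\tau r1+y\bar g,\qquad F(t,n)=e^{ut}r^{-n}f.$$
Since $0\le g\le B$, we have $f\ge0$. Convexity of $a\mapsto r^{-a}$ gives
$$r^{-a}-1\le-ay/r\ \text{ on }[0,1],\qquad r^{-a}-1\le|a|y\ \text{ on }[-1,0].$$
Using (10) and $u(\tau+By)=y-\kappa y^2$, we obtain
$$
\begin{aligned}
e^{-ut}r^n\,\mathcal GF&\le uf+y\mathcal Lg-\frac yr\mathcal J_+f+y\mathcal J_-f\\
&=-uy\,(B1-g)-\frac{y^2}r\mathcal J_+\bar g-y^2(\kappa1-\mathcal J_-g)\le0.
\end{aligned}
$$
So $e^{ut}r^{-K(t)}\varrho_t(f)$ is a nonnegative supermartingale.

*Right deviations.* Let $y,u\ge0$. Then $\tau\le f\le\tau+By\le Br$. On $\{T(k)>s\}$ we have $K(s)<k$, and therefore
$$\mathbb P_\nu(T(k)>s)\le\frac B\tau\,r^{k+1}e^{-us}.$$
The right side is continuous in $s$, so it also bounds $\mathbb P_\nu(T(k)\ge s)$. Take $s=(k+1)t$.

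*Left deviations.* Let $y\le0$, so that $u\le0$. Then $\tau+By\le f\le\tau$, and
$$\frac\tau{\tau+By}=1+\frac{B|y|}{\tau+By}\le1+B|u|\le e^{-uB}.$$
Stopping at $T(k)\wedge s$ gives $\mathbb P_\nu(T(k)\le s)\le r^ke^{-u(s+B)}$. Take $s=kt-B$; if this is negative, there is nothing to prove.

It remains to optimise over $y$. By (12) and Jensen's inequality, $tu-\log r\le(t-\tau)u$. The same expression is negative if $y>0>u$. So for $t\ge\tau$ only the range $y,u\ge0$ contributes to (5), and for $t\le\tau$ only the range $y\le0$ does. Both optimisations therefore give $I(t)$. ∎

## Appendix D: Proofs of Theorems 6 and 9 and Corollary 7

We work on the real Hilbert space of self-adjoint observables, with the $L^2(\hat\pi)$ or KMS inner product. Inequalities between maps are inequalities of quadratic forms. Write $\mathcal J=\mathcal J_+$ and $\mathcal L_\infty=\mathcal L-\mathcal J$.

We use three standard facts.

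- Adjoints of positivity preserving maps preserve positivity, and $\langle x,y\rangle\ge0$ when $x,y\ge0$.
- By the Trotter formula, sums of generators of positivity preserving semigroups generate such semigroups.
- The spectral radius of a positivity preserving map on a finite-dimensional $C^*$-algebra is an eigenvalue, with an eigenvector $x\ge0$ (Perron–Frobenius [22]).

### D.1 The constants

The semigroup of $\Re\mathcal L$ preserves positivity and fixes $1$. It is therefore bounded, and $\Re\mathcal L\le0$. The kernel of $\Re\mathcal L$ consists of the constants, by irreducibility in the classical case and by Hypothesis 3 in the quantum case.

By Perron–Frobenius, the smallest eigenvalue of $\mathbf A=-\Re\mathcal L_\infty$ has an eigenvector $x\ge0$. In
$$\langle x,\mathbf Ax\rangle=-\langle x,\mathcal Lx\rangle+\langle x,\mathcal Jx\rangle$$
both terms are nonnegative. If the first vanishes, then $x$ is constant and the second is positive. So $\mathbf A>0$.

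Next, $1-\mathbf P_s=-\mathbf A^{-1/2}(\Re\mathcal L)\mathbf A^{-1/2}\ge0$. Its kernel is spanned by $e=\sqrt\tau\,\mathbf A^{1/2}1$, which is a unit vector because $\langle1,\mathbf A1\rangle=1/\tau$. With $\mathbf D=\mathbf A^{-1}$ we have
$$\langle e,\mathbf De\rangle=\tau,\qquad\|\mathbf De\|^2=b^2,\qquad0\le\mathbf D\le c.$$
In particular $\tau^2\le b^2\le c\tau$.

### D.2 Reduction to two dimensions

Write $\mathbf De=\tau e+\sqrt v\,e'$, with $e'$ a unit vector orthogonal to $e$. Split the space into the span of $e,e'$ and its orthogonal complement.

For $M\ge0$ with $\langle e,Me\rangle>0$, the Cauchy–Schwarz inequality gives $M\ge|Me\rangle\langle Me|/\langle e,Me\rangle$. Applying this to $M=\mathbf D$ and to $M=c-\mathbf D$ yields
$$D_-\oplus0\le\mathbf D\le D_+\oplus c.$$
If $c=\tau$, the upper bound is simply $\mathbf D\le c$.

Fix $u<1/c$ and let $r=\hat r(u)$. This is the least number with $\hat P\le r(1-uD_\pm)$. For $u\ge0$, testing this inequality on the eigenvector of $D_+$ with eigenvalue $c$ gives $1-\varepsilon\le r(1-uc)$. For $u<0$, testing it on the null vector of $D_-$ gives $1-\varepsilon\le r$. In both cases,
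$$\mathbf P_s\le\hat P\oplus(1-\varepsilon)\le r(1-u\mathbf D).\tag{16}$$
Put $G=-\mathcal L_\infty-u$. Conjugating (16) by $\mathbf A^{1/2}$ gives
$$\Re(-G+\mathcal J/r)\le0.\tag{17}$$

### D.3 Finite thresholds

Since $\Re G=\mathbf A-u>0$, we have $G^{-1}=\int_0^\infty e^{-tG}dt$. With $Q_u=G^{-1}\mathcal J$, the Dyson representation gives
$$M_k:=\mathbb E_\varphi e^{uT(k)}=\tau\langle1,\mathcal JQ_u^k1\rangle.$$
We claim the following variant of Berger's inequality:
$$\langle f,\mathcal JQ_u^{l-1}f\rangle\le r^l\langle f,Gf\rangle\qquad\text{for all }f\text{ and }l\ge1.\tag{18}$$

On $l$-tuples of observables define $(\mathbb L\mathbf f)_j=-Gf_j+\mathcal Jf_{j-1}/r$, with indices modulo $l$. The semigroup of $\Re\mathbb L$ preserves positivity. So the largest eigenvalue of $\Re\mathbb L$ has an eigenvector with nonnegative entries. The sum of these entries is nonzero, and it is an eigenvector of $\Re(-G+\mathcal J/r)$ with the same eigenvalue. By (17), $\Re\mathbb L\le0$.

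Now take $f_j=(Q_u/r)^jf$ for $0\le j<l$. Then $(\mathbb L\mathbf f)_j=0$ for $j\ge1$, and $\langle\mathbf f,\mathbb L\mathbf f\rangle\le0$ is exactly (18).

Choosing $f=1$ and $l=k+1$ gives
$$M_k\le(1-u\tau)r^{k+1}\le e^{-u\tau}r^{k+1}.$$

For the classical activity, $G=\mathbf R-u$ is self-adjoint and $\mathcal J1=\mathbf R1=\mathcal J^\dagger1$. Thus $f=Q_u1$ satisfies $Gf=\mathcal J^\dagger1$. With this $f$ and $l=k-1$, (18) reads $M_k\le r^{k-1}M_1$. Moreover, (16) implies $|e\rangle\langle e|\le r(1-u\mathbf D)$, so
$$M_1=\langle e,(1-u\mathbf D)^{-1}e\rangle\le r.$$
Hence $M_k\le r^k$ for the activity.

In both cases, with $n$ as in the theorem,
$$\mathbb E_\varphi e^{u(T(k)-k\tau)}\le\big(\hat r(u)e^{-u\tau}\big)^n.$$
Since $\hat r(u)\ge1/(1-u\tau)\ge e^{u\tau}$, only values of $u$ with the sign of $t-\tau$ contribute to $\hat I(t)$. Chernoff's inequality and $\mathbb P_\nu\le C(\nu)\mathbb P_\varphi$ now give (9).

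### D.4 Optimality

By (9), every rate function in the stated class is at least $\hat I$.

For the converse, note that $b^2<c\tau$ implies $m_-<m_+$. For $m\in(m_-,m_+]$, let $D_m$ be the matrix $D_\pm$ with lower right entry $m$. Its eigenvalues $d_1,d_2$ lie in $(0,c]$. Let $q_1,q_2>0$ be the squared coordinates of $(1,0)$ in its eigenbasis.

On $\{1,2\}\times\{1,\dots,N\}$, with $N\ge3$, let $(i,j)\to(i',j')$ for $j'\ne j$ at rate
$$\frac{(1-\varepsilon)\delta_{ii'}+\varepsilon q_{i'}}{(N-1)\,d_i}.$$
This chain is irreducible and reversible. Its jump matrix has eigenvalues $1$, $1-\varepsilon$, $-1/(N-1)$ and $-(1-\varepsilon)/(N-1)$. Its activity therefore has the prescribed $\tau,b,\varepsilon$. If $\varepsilon<1$ and $N$ is large, then also $\varepsilon_{\rm abs}=\varepsilon$.

The holding times depend only on the first coordinate, which forms a two-state chain. Consequently $k^{-1}\log\mathbb E_\varphi e^{uT(k)}$ converges to $\log r_m(u)$, where $r_m(u)$ is the spectral radius of $(1-uD_m)^{-1}\hat P$. This limit is analytic for $u<1/\max d_i$ and diverges at that endpoint. By the Gärtner–Ellis theorem [23, Theorem 2.3.6], the rate function is its Legendre transform.

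For $t\ge\tau$, the choice $m=m_+$ gives exactly $\hat I(t)$.

For $0<t<\tau$, let $m\downarrow m_-$. The concave functions $ut-\log r_m(u)$ converge to $ut-\log\hat r(u)$ on $u\le0$. The unit null vector $e_0$ of $D_-$ has nonzero first coordinate, so $\hat r(u)\ge\langle e_0,\hat Pe_0\rangle>0$. The limit function therefore tends to $-\infty$ as $u\to-\infty$. Hence the suprema converge to $\hat I(t)$. ∎

### D.5 Proof of Corollary 7

Let $u<\varepsilon/c$, let $D=D_\pm$ according to the sign of $u$, and let $e=(1,0)$. Define $z$ by
$$1+z=\langle e,(1-uD/\varepsilon)^{-1}e\rangle.$$
Then $uz\ge0$, and the Cauchy–Schwarz inequality gives $(1+z)(1-uD/\varepsilon)\ge|e\rangle\langle e|$. Hence
$$(1+\varepsilon z)(1-uD)=(1-\varepsilon)+\varepsilon(1+z)(1-uD/\varepsilon)+(1-\varepsilon)uzD\ge\hat P.$$
It follows that
$$\log\hat r(u)\le\varepsilon z=\tau u+u^2\langle e,D^2(\varepsilon-uD)^{-1}e\rangle\le\tau u+\frac{b^2u^2}{\varepsilon-c\max(u,0)}.$$
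Taking the Legendre transform of the right side gives the two lower bounds.

Finally, let $t\ge\tau$. For every $u<1/c$ we have $ut-\log\hat r(u)\le\hat I(t)\le t/c$. Dividing by $t$ gives the limiting slope. ∎
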